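# When Is There an Optimal Fidelity? Reward Families in Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-fidelity best-arm identification, each arm can be sampled at several levels that trade bias for cost. Poiani et al. state that, with two arms and rewards in an exponential family, the optimal allocation uses a single fidelity per arm on almost every instance. We show that this depends on the reward family, and that it is false for exponential rewards. An inequality on the variance function guarantees an optimal fidelity and gives an explicit rule for finding it. The inequality is also necessary when the family has no atom at the ends of its support. In particular, the Gaussian is the only continuous family with all exponential moments that has an optimal fidelity. We then determine what remains of sparsity in general. For every family and any number of arms, using $k$ fidelities per arm loses at most a factor $1+1/k$. With two exponential arms the loss can approach $\sqrt{1+1/k}$, and one arm may need all fidelities but one.

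## 1 Introduction

In fixed-confidence best-arm identification (BAI), a learner samples $K$ distributions until it can name the one with the largest mean, with error probability at most $\delta$. In the multi-fidelity version [2, 3, 4], it also chooses one of $M$ fidelities for each sample. Lower fidelities are cheaper, and their means are biased by at most a known amount.

Poiani, Degenne, Kaufmann, Metelli and Restelli [1] express the cost of this problem as $\delta\to0$ through a max-min game over cost allocations. Their main structural result [1, Theorem 3.2] is stated for two arms in any canonical exponential family. It says that, outside a null set of instances, every optimal allocation uses exactly one fidelity for each arm.

We ask whether this *optimal fidelity* comes from the multi-fidelity structure or from the reward distribution. In classical BAI, all exponential families behave alike. The closest alternative makes two means equal, which is a linear constraint on the natural parameters. With biased fidelities, the closest alternative instead places two means at a fixed nonzero distance. That constraint is curved, and its shape depends on the family.

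**Contributions and organization of the paper.** Section 2 recalls the model and defines the cost of identification with $k$ fidelities per arm.

Section 3 gives a condition (V) on the variance function under which the optimal fidelity exists and can be found by bisection. When (V) fails and the support has no atom at its ends, mixing fidelities is strictly better on an open set of two-armed instances, already for $M=2$. Thus [1, Theorem 3.2] does not hold in its stated generality. It holds for Gaussian, Poisson and binomial rewards, and fails for gamma, negative binomial and hyperbolic secant rewards.

Section 4 gives a replacement valid for every family and every $K$. To come within a factor $1+\varepsilon$ of the optimal cost, $\lceil1/\varepsilon\rceil$ fidelities per arm suffice, and about $1/(2\varepsilon)$ can be necessary. Section 5 contains a small example.

**Additional related works.** For two arms and one fidelity, the complexity is given by the point where two divergences cross [6, 7]. Theorem 3.1 extends that formula. Wang and You [5] give a general sampling procedure that covers the multi-fidelity model. Like [1], they treat the one-dimensional problems arising there as convex for general exponential families. Divergences with shifted means also appear in $\varepsilon$-BAI [8].

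Several of our tools are classical. Randomized strategies for the min-player are standard in sequential design [9, 10]. Curved constraints can produce multimodal likelihoods, as in the Behrens–Fisher problem [11]. Bounding the support of a design by a dimension count goes back at least to Elfving [12]. We know of no earlier work relating the sparsity of multi-fidelity allocations to the reward family.

## 2 Background

Rewards belong to a one-parameter canonical exponential family, parameterized by its mean in $\Theta=(A,B)$. We assume that the family is steep, meaning that $\Theta$ is the interior of the convex hull of the support. This holds whenever the natural parameter space is open, and for every family named below.

We use the following standard facts [14]. The variance function $v$ is positive and analytic on $\Theta$, and the natural parameter is a primitive of $1/v$. The Kullback–Leibler divergence is
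$$d(p,x)=\int_p^x\frac{s-p}{v(s)}\,ds .$$
The function $d(\cdot,x)$ is a Cramér transform. It therefore tends to $+\infty$ at an endpoint of $\Theta$, unless that endpoint is finite and carries an atom. We call such an atom an *endpoint atom*.

Fidelity $m$ has cost $\lambda_m$ and bias bound $\xi_m$, with $0<\lambda_1<\dots<\lambda_M$ and $\xi_1>\dots>\xi_M=0$. An *instance* is a matrix $\mu\in\Theta^{K\times M}$ satisfying $|\mu_{a,m}-\mu_{a,M}|\le\xi_m$, in which a unique arm $\star$ maximizes $\mu_{a,M}$. A strategy is *$\delta$-correct* if it returns a wrong arm with probability at most $\delta$ on every instance. We write $N_{a,m}(t)$ for its pull counts, $\tau_\delta$ for its stopping time and $c_{\tau_\delta}$ for its total cost.

Let $d^-(p,x)=d(p,x)\mathbf 1\{x\le p\}$ and $d^+(p,x)=d(p,x)\mathbf 1\{x\ge p\}$. For $\eta\in\Theta$ and $a\ne\star$, define
$$h_m(\eta)=d^-(\mu_{\star,m},\eta+\xi_m),\qquad g_{a,m}(\eta)=d^+(\mu_{a,m},\eta-\xi_m).$$
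These functions are $C^1$. Wherever they are positive,
$$h_m'(\eta)=-\frac{\mu_{\star,m}-\eta-\xi_m}{v(\eta+\xi_m)}<0,\qquad g_{a,m}'(\eta)=\frac{\eta-\xi_m-\mu_{a,m}}{v(\eta-\xi_m)}>0. \tag{1}$$
Moreover, $h_m$ vanishes for $\eta\ge\mu_{\star,M}$, and $g_{a,m}$ vanishes for $\eta\le\mu_{a,M}$.

For $n\in\mathbb R_+^{K\times M}$, put $H_n=\sum_m n_{\star,m}h_m$ and $G_{a,n}=\sum_m n_{a,m}g_{a,m}$. Consider the matrices $\theta$ that satisfy the bias constraints and have $\theta_{a,M}\ge\theta_{\star,M}$. By [1, Corollary C.2], the infimum of $\sum_{i,m}n_{i,m}d(\mu_{i,m},\theta_{i,m})$ over them equals $\min_\eta(H_n+G_{a,n})$. By monotonicity, this minimum may be taken over $[\mu_{a,M},\mu_{\star,M}]$ or over $\Theta$.

The lower bound [1, Theorem 3.1] is $\mathbb E_\mu[c_{\tau_\delta}]\ge C^*(\mu)\log\frac1{2.4\delta}$, where
$$\frac1{C^*(\mu)}=\max_{\omega\in\Delta_{K\times M}}\ \min_{a\ne\star}\ \min_\eta\ \sum_m\frac{\omega_{\star,m}h_m(\eta)+\omega_{a,m}g_{a,m}(\eta)}{\lambda_m}. \tag{2}$$
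The maximizers in the simplex $\Delta_{K\times M}$ are the *oracle weights*. By homogeneity,
$$C^*(\mu)=\min\Big\{\sum_{a,m}\lambda_mn_{a,m}\ :\ n\ge0,\ \ H_n+G_{a,n}\ge1\text{ on }\Theta\text{ for all }a\ne\star\Big\}. \tag{3}$$

**Additional notation.** Let $C_k(\mu)$ be the value of (3) when each row of $n$ has at most $k$ nonzero entries. Equivalently, $1/C_k$ is the value of (2) over the corresponding compact set of weights. Hence $C_k$ and $C^*=C_M$ are continuous in $\mu$. When $K=2$, we take $\star=1$ and write $g_m=g_{2,m}$.

The constant $C_k$ also governs strategies that explore all fidelities and choose among them adaptively. Call a family of $\delta$-correct strategies *$k$-sparse at $\mu$* if, for each arm, the $(k+1)$-th largest count $N_{a,m}(\tau_\delta)$ is $o(\log(1/\delta))$ in $\mathbb P_\mu$-probability. For $k\ge M$ this is no restriction.

**Proposition 2.1.** *Over the families that are $k$-sparse at $\mu$, the infimum of $\liminf_{\delta\to0}\mathbb E_\mu[c_{\tau_\delta}]/\log(1/\delta)$ is $C_k(\mu)$.*

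The proof, in Appendix A, uses standard arguments.

## 3 On the existence of an optimal fidelity

We say that a reward family *has an optimal fidelity* if the conclusion of [1, Theorem 3.2] holds for it. That is, for $K=2$, all $M,\lambda,\xi$, and Lebesgue-almost every instance, every oracle weight vector uses one fidelity per arm. The proofs for this section are in Appendix B.

### 3.1 A condition on the variance function

Let $r=v'/v$. With the convention $1/\infty=0$, our condition is
$$r(z)-r(y)\ \le\ \frac1{z-A}+\frac1{B-y}\qquad\text{for all }A<z<y<B. \tag{V}$$

For two arms, define
$$\bar h(\eta)=\max_m\frac{h_m(\eta)}{\lambda_m},\qquad \bar g(\eta)=\max_m\frac{g_m(\eta)}{\lambda_m}.$$
On $[\mu_{2,M},\mu_{1,M}]$, the first function decreases strictly to $0$ and the second increases strictly from $0$. They cross at a unique point $\eta^*$, with common value $\rho>0$.

**Theorem 3.1.** *Assume (V) and $K=2$. On every instance, $C^*(\mu)=C_1(\mu)=1/\rho$. Oracle weights are supported on the fidelities that attain $\bar h(\eta^*)$ for arm 1 and $\bar g(\eta^*)$ for arm 2. For almost every instance, both maximizers are unique.*

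The optimal fidelities can therefore be found by bisection on $\bar h-\bar g$, whereas [1] gave no general way to compute them. For more arms, (V) still bounds the support independently of $M$.

**Proposition 3.2.** *Under (V), every instance has oracle weights with at most $2K-2$ nonzero entries.*

### 3.2 Necessity of the condition

**Theorem 3.3.** *Suppose that there are $q<z<y<p$ in $\Theta$ such that*
$$d(p,y)=d(q,z)\qquad\text{and}\qquad r(z)-r(y)>\frac1{z-q}+\frac1{p-y}. \tag{4}$$
*Then, for every $M\ge2$, there are costs, bias bounds and a nonempty open set of two-armed instances on which $C_1(\mu)>C^*(\mu)$. Such points exist whenever (V) fails and the family has no endpoint atom.*

On this open set, every oracle weight vector uses several fidelities for some arm. The reason is that (4) forces the min-player in (2) to randomize between distinct values of $\eta$. We tune the cost of the top fidelity so that two choices of one fidelity per arm perform equally well. They are weakest at different sets of thresholds, so a mixture beats both.

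**Corollary 3.4.** *For a family without endpoint atoms, the following are equivalent:*

1. *it has an optimal fidelity;*
2. *it satisfies (V);*
3. *$\Theta=\mathbb R$ and $\log v$ is convex.*

*If its moment generating functions are also finite on all of $\mathbb R$, these conditions hold if and only if the family is Gaussian.*

In particular, no continuous family on a half-line or a bounded interval has an optimal fidelity. The moment assumption in the last sentence of the corollary is needed, since the family with $v(x)=e^x$ [15] satisfies (V).

Our results also settle all six families with quadratic variance function [13]. Below, $s>0$ is the fixed parameter of the family.

**Corollary 3.5.** *The following classification holds.*

| Family | $v(x)$ | Optimal fidelity |
|---|---|---|
| Gaussian | $s$ | yes |
| Poisson | $x$ | yes |
| Binomial, including Bernoulli | $x-x^2/s$ | yes |
| Gamma, including exponential | $x^2/s$ | no |
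| Negative binomial, including geometric | $x+x^2/s$ | no |
| Generalized hyperbolic secant | $s+x^2/s$ | no |

**Remark 3.6.** Endpoint atoms matter only for arranging the equality in (4). Suppose that the costs of arm 2 may be any fixed multiple of those of arm 1. Then that equality is unnecessary, and (V) is necessary and sufficient for every family.

**Comparison to previous work.** The proof of [1, Theorem 3.2] relies on [1, Lemma 4.4]. That lemma asserts that the inner objective in (2), when its minimum is positive, has a unique stationary point. Its proof takes the objective to be convex in $\eta$, which is not true in general (Section 5). Lemma B.1 recovers uniqueness under (V), for means that satisfy the bias constraints.

Our counterexamples do not affect the lower bound of [1] or its Gaussian experiments. Nor do they contradict the guarantee for its algorithm when the inner minimum is computed globally.

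## 4 On the number of fidelities needed

Exact sparsity can fail, but approximate sparsity always holds. The proofs for this section are in Appendix C.

**Theorem 4.1.** *For every reward family, all $K,M,k$, and every instance,*
$$C_k(\mu)\le\Big(1+\frac1k\Big)C^*(\mu).$$

The order $1/k$ cannot be improved, even with two arms.

**Theorem 4.2.** *Suppose that $v(x)/(x-A)^2$ has a positive finite limit as $x\downarrow A>-\infty$, or that $v(x)/x^2$ has one as $x\uparrow B=+\infty$. For every $M\ge3$ and $\varepsilon>0$, there are costs, bias bounds and a nonempty open set of two-armed instances on which*
$$\frac{C_k(\mu)}{C^*(\mu)}\ \ge\ \sqrt{\frac{1+1/k}{1+1/(M-1)}}-\varepsilon\qquad\text{for all }1\le k\le M-2 .$$

The theorem covers the last three families in Corollary 3.5. For small $\varepsilon$, all these ratios exceed one. Every oracle weight vector then uses at least $M-1$ fidelities on a single arm, so Proposition 3.2 has no analogue for these families.

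Letting $M\to\infty$ gives, for each of these families,
$$\sqrt{1+\frac1k}\ \le\ \sup_{M,\lambda,\xi,\mu}\frac{C_k(\mu)}{C^*(\mu)}\ \le\ 1+\frac1k. \tag{5}$$
The number of fidelities per arm needed to guarantee a factor $1+\varepsilon$ thus lies between $1/(2\varepsilon+\varepsilon^2)$ and $\lceil1/\varepsilon\rceil$. By Proposition 2.1, the lower bound also applies to strategies that select their fidelities from the data.

## 5 A numerical example

The loss of unimodality is visible at moderate parameter values. Take exponential rewards, $M=2$, $\xi_1=10$, $\mu_{1,1}=\mu_{1,2}=100$ and $\mu_{2,1}=\mu_{2,2}=1$. Pull only the cheap fidelity, with three pulls of arm 1 for every two of arm 2. By (1), the stationary points of $\frac32h_1+g_1$ solve
$$\frac{(\eta-11)(\eta+10)^2}{(90-\eta)(\eta-10)^2}=\frac32 .$$
The left side equals $0$ at $\eta=11$, $121/78>3/2$ at $\eta=12$, and $81/70<3/2$ at $\eta=20$. It tends to infinity as $\eta\uparrow90$. There are therefore three solutions.

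The two local minima lie near $\eta=11.8$ and $\eta=37$, with values about $3.24$ and $2.89$. A solver that returns the first one overstates the stopping statistic.

## 6 Conclusions

The existence of an optimal fidelity depends on the reward family. It holds for Gaussian, Poisson and binomial rewards, and it characterizes the Gaussian among continuous families with all exponential moments. What holds for every family is approximate sparsity, with a worst-case relative loss of order $1/k$.

Two questions remain open. The first is the exact value of the supremum in (5). The second is the exact criterion for families with an endpoint atom when both arms share their costs. In that case (V) is sufficient and (4) is an obstruction, but we have not shown that one of the two always applies.

## A Cost of sparse strategies: proof of Proposition 2.1

Let $T=\log(1/\delta)$, and let $\mathrm{Alt}$ be the set of instances whose best arm is not $\star$. Write $D(n,\mu,\theta)=\sum_{a,m}n_{a,m}d(\mu_{a,m},\theta_{a,m})$, and let $\ell_t(\theta)$ be the log-likelihood ratio of $\mu$ against $\theta$.

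**Lower bound.** We may work along a sequence $\delta\to0$ that attains a finite liminf. Then $\mathbb E_\mu\tau_\delta=O(T)$. Along a further subsequence, $N(\tau_\delta)/T$ converges in law to a random matrix $n$. By sparsity, almost surely each row of $n$ has at most $k$ nonzero entries.

Fix $\theta\in\mathrm{Alt}$ and $\varepsilon>0$. A change of measure, as in [8, Lemma 3], gives
$$\mathbb P_\mu\big(\ell_{\tau_\delta}(\theta)\le(1-\varepsilon)T\big)\le\delta+e^{(1-\varepsilon)T}\,\mathbb P_\theta(\text{the strategy returns }\star)\le\delta+\delta^\varepsilon .$$
The process $\ell_t(\theta)-D(N(t),\mu,\theta)$ is a martingale whose increments have bounded conditional variance. Its second moment at $\tau_\delta$ is therefore $O(T)$. It follows that $D(n,\mu,\theta)\ge1$ almost surely. By separability and continuity, this holds simultaneously for all $\theta$ in the closure of $\mathrm{Alt}$ in $\Theta^{K\times M}$.

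For $a\ne\star$ and $\eta\in[\mu_{a,M},\mu_{\star,M}]$, set
$$\theta_{\star,m}=\min(\mu_{\star,m},\eta+\xi_m),\qquad \theta_{a,m}=\max(\mu_{a,m},\eta-\xi_m),$$
and leave the other rows unchanged. This matrix satisfies the bias constraints, and arbitrarily small shifts of its rows put it in $\mathrm{Alt}$. It has $D(n,\mu,\theta)=H_n(\eta)+G_{a,n}(\eta)$. Hence $n$ is almost surely feasible in (3), and its cost is at least $C_k(\mu)$. Fatou's lemma gives the lower bound.

**Upper bound.** We verify a guess and fall back on a safe strategy, in the spirit of [16]. Let $n$ attain $C_k(\mu)$ and put $T'=\log(2/\delta)$. Pull each pair $\lceil(1+\varepsilon)n_{a,m}T'\rceil$ times, and return $\star$ if $\inf_{\theta\in\mathrm{Alt}}\ell(\theta)\ge T'$. Otherwise, run Track-and-Stop [7] with risk $\delta/2$ on fresh samples at fidelity $M$, at expected cost $O(T)$. Markov's inequality for the likelihood ratio shows that this strategy is $\delta$-correct on every instance.

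Let $\hat\mu$ be the matrix of empirical means, with unsampled entries set to those of $\mu$. When $\hat\mu\in\Theta^{K\times M}$,
$$\ell(\theta)=D(N,\hat\mu,\theta)-D(N,\hat\mu,\mu).$$
The map $\mu'\mapsto\inf_{\theta\in\mathrm{Alt}}D(n,\mu',\theta)$ is continuous, because subtracting $D(n,\mu',\mu)$ leaves a finite-valued infimum of affine functions on an open convex set. Its value at $\mu$ is at least $1$.

Since $\hat\mu\to\mu$ in probability, the test succeeds with probability tending to one. The family is therefore $k$-sparse at $\mu$, and its expected cost is $(1+\varepsilon+o(1))C_k(\mu)T$. ∎

## B Existence of an optimal fidelity: proofs

### B.1 Unimodality

Suppose that $h_m(\eta)>0$ and $g_{a,m'}(\eta)>0$. Put $y=\eta+\xi_m$ and $z=\eta-\xi_{m'}$, so that $\mu_{a,m'}<z\le y<\mu_{\star,m}$. By (1),
$$\frac{d}{d\eta}\log\frac{g_{a,m'}'(\eta)}{|h_m'(\eta)|}=\frac1{z-\mu_{a,m'}}+\frac1{\mu_{\star,m}-y}+r(y)-r(z). \tag{6}$$

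**Lemma B.1.** *Assume (V). For any $n\ge0$ and $a\ne\star$, every stationary point of $\Phi=H_n+G_{a,n}$ in $\Theta$ is a global minimizer. If the minimum is positive, the stationary point is unique.*

*Proof.* The set $\{H_n>0\}=\{H_n'<0\}$ is an interval $(A,\beta)$. Likewise, $\{G_{a,n}>0\}=\{G_{a,n}'>0\}$ is an interval $(\alpha,B)$. Either may be empty. If they are disjoint, then $\Phi=0$ at every stationary point.

Otherwise $\alpha<\beta$, with $\Phi'<0$ on $(A,\alpha]$ and $\Phi'>0$ on $[\beta,B)$. On $(\alpha,\beta)$, outside finitely many points, $(\log G_{a,n}')'$ is a convex combination of the terms $(\log g_{a,m'}')'$ with $g_{a,m'}>0$. Similarly, $(\log|H_n'|)'$ is a convex combination of the terms $(\log|h_m'|)'$ with $h_m>0$.

Under (V), the expression (6) is strictly positive, because $\mu_{a,m'}>A$ and $\mu_{\star,m}<B$. Every term in the first combination therefore exceeds every term in the second. Hence the continuous ratio $G_{a,n}'/|H_n'|$ is strictly increasing on $(\alpha,\beta)$. It follows that $\Phi'$ has exactly one zero, where it passes from negative to positive. ∎

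### B.2 Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* Evaluating (2) at $\eta^*$ shows that every $\omega$ has value at most $\rho$. Equality requires $\omega$ to be supported on the maximizing fidelities.

Let $m$ and $m'$ be maximizers for arms 1 and 2. Both curves are positive at $\eta^*$, so their derivatives there are nonzero and have opposite signs. Choose $w\in(0,1)$ such that
$$w\,h_m/\lambda_m+(1-w)\,g_{m'}/\lambda_{m'}$$
is stationary at $\eta^*$. Its value there is $\rho$, which is its minimum by Lemma B.1. Thus $C^*=C_1=1/\rho$.

Suppose now that two indices $m<m''$ both attain $\bar h(\eta^*)$. Then $m\ne M$. After deleting $h_m$ from the maximum, the two envelopes still have a unique crossing, and it is still $(\eta^*,\rho)$. This reduced crossing does not depend on $\mu_{1,m}$.

Given the other coordinates, at most one value of $\mu_{1,m}$ satisfies $d^-(\mu_{1,m},\eta^*+\xi_m)=\lambda_m\rho$. By Fubini's theorem, such ties form a null set. The same argument applies to arm 2. ∎

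We use the following fact twice. A feasible linear program with nonnegative variables, positive costs and $j$ equality constraints has a basic optimal solution, and this solution has at most $j$ nonzero entries.

*Proof of Proposition 3.2.* Let $n$ be optimal in (3), and let $\eta_a$ minimize $H_n+G_{a,n}$ over $\Theta$. Minimize the cost over $\tilde n\ge0$, requiring for each $a\ne\star$ that $H_{\tilde n}+G_{a,\tilde n}$ have the same value and derivative at $\eta_a$ as $H_n+G_{a,n}$.

There are $2K-2$ constraints, and $n$ satisfies them. A basic optimal solution thus has at most $2K-2$ nonzero entries and costs at most $C^*$. For this solution, each $\eta_a$ is a stationary point with value at least $1$. By Lemma B.1, the solution is feasible in (3). ∎

### B.3 Proof of Theorem 3.3

Suppose first that (V) fails at $z<y$ and that there is no endpoint atom. For each $t>0$ there are $q<z$ and $p>y$ with $d(q,z)=d(p,y)=t$. As $t\to\infty$, we have $q\to A$ and $p\to B$. Hence (4) holds for large $t$.

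Now assume (4), and begin with $M=2$. Set
$$\xi_1=\xi=\frac{y-z}2,\qquad \eta_0=\frac{y+z}2,\qquad \lambda_1=1,\qquad \mu_1=(p,\tilde p),\qquad \mu_2=(q,\tilde q).$$
We will choose $\lambda_2$, $\tilde p$ and $\tilde q$ below, with $|\tilde p-p|<\xi$ and $|\tilde q-q|<\xi$. The interval $I_0=(q+\xi,p-\xi)$ contains $\eta_0$ and lies inside $(\tilde q,\tilde p)$. All four curves are positive on $I_0$. Define
$$V_{ij}=\max_{w\in[0,1]}\ \min_\eta\ \Big(w\frac{h_i(\eta)}{\lambda_i}+(1-w)\frac{g_j(\eta)}{\lambda_j}\Big),$$
so that $1/C_1=\max_{i,j}V_{ij}$. Whenever $V_{ij}>0$, every maximizing $w$ lies in $(0,1)$.

**Step 1: the cheap pair.** The functions $h_1$ and $g_1$ never vanish together, so $V_{11}>0$. Fix a maximizing $w$, put $\Phi=wh_1+(1-w)g_1$, and let $E$ be its set of minimizers in $\Theta$. These objects do not depend on $\lambda_2$, $\tilde p$ or $\tilde q$.

We have $\Phi'<0$ for $\eta\le q+\xi$ and $\Phi'>0$ for $\eta\ge p-\xi$. So $E$ is a compact subset of $I_0$. Since $\Phi$ is analytic and nonconstant on $I_0$, the set $E$ is finite.

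The equality in (4) gives $h_1(\eta_0)=g_1(\eta_0)$. By strict monotonicity, $\eta_0$ is the only such point of $I_0$. The inequality in (4) makes (6) negative at $\eta_0$. Hence $\Phi'(\eta_0)=0$ would imply $\Phi''(\eta_0)<0$, and so $\eta_0\notin E$. We conclude that
$$h_1(\eta)\ne g_1(\eta)\qquad\text{for all }\eta\in E. \tag{7}$$

**Step 2: the top-fidelity means.** Temporarily take $\lambda_2=1$ and $(\tilde p,\tilde q)=(p,q)$. Then $h_2\ge h_1$ and $g_2\ge g_1$ on $[q,p]$, with at least one strict inequality at every point. Hence $V_{22}>V_{11}$, and this persists for $(\tilde p,\tilde q)$ near $(p,q)$.

Within that neighborhood, choose $\tilde p$ and $\tilde q$ so that
$$g_j'/h_i'\ \text{ is injective on }E\text{ for every }(i,j)\ne(1,1). \tag{8}$$
To see that this is possible, consider the three cases.

- For $(2,2)$, the ratio is $-(\eta-\tilde q)/(\tilde p-\eta)$, which is always injective.
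- For $(1,2)$, equality at distinct $\eta_1,\eta_2\in E$ reads $k_1(\eta_1-\tilde q)=k_2(\eta_2-\tilde q)$, where $k_1,k_2>0$ do not depend on $\tilde q$. This excludes at most one value of $\tilde q$ for each pair of points.
- For $(2,1)$, the same argument excludes finitely many values of $\tilde p$.

**Step 3: the top-fidelity cost.** The function $W(\lambda_2)=\max(V_{12},V_{21},V_{22})$ is continuous, and $W(1)>V_{11}$. Evaluating the objectives at $\tilde p$ or $\tilde q$ gives
$$W(\lambda_2)\le\frac{\max\{g_2(\tilde p),h_2(\tilde q)\}}{\lambda_2},$$
which tends to $0$ as $\lambda_2\to\infty$. Choose $\lambda_2>1$ with $W(\lambda_2)=V_{11}$. Then $1/C_1=V_{11}=V_{ij}$ for some $(i,j)\ne(1,1)$.

**Step 4: mixing is strictly better.** Suppose that $C^*=C_1$. The minimax theorem, applied to (2), gives a probability measure $Q$ on $[\tilde q,\tilde p]$ with
$$\int\frac{h_m}{\lambda_m}\,dQ\le V_{11},\qquad\int\frac{g_m}{\lambda_m}\,dQ\le V_{11}\qquad(m=1,2).$$
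Since $\Phi\ge V_{11}$ and $0<w<1$, the measure $Q$ is supported on $E$ and satisfies $\int h_1\,dQ=\int g_1\,dQ=V_{11}$. By (7), it is not a point mass. It therefore charges two distinct points $\eta_1,\eta_2\in E$.

Let $\Psi=\tilde wh_i/\lambda_i+(1-\tilde w)g_j/\lambda_j$ attain $V_{ij}$, with $0<\tilde w<1$. We have $\Psi\ge V_{11}$ and $\int\Psi\,dQ\le V_{11}$. Thus $\eta_1$ and $\eta_2$ are both interior minimizers of $\Psi$. Stationarity forces $g_j'/h_i'$ to take the same value at both points, contradicting (8). Hence $C_1>C^*$.

**Step 5: more fidelities and openness.** For $M>2$, add $M-2$ cheaper fidelities with the same means as the top fidelity. Give them decreasing bias bounds that all exceed $\max(\xi,\tilde p-\tilde q)$. Their curves vanish on $[\tilde q,\tilde p]$, so $C_1$ and $C^*$ are unchanged.

All bias constraints for $m<M$ hold strictly. The instance is therefore an interior point of the model, and $C_1>C^*$ on a neighborhood by continuity. ∎

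*Proof of Remark 3.6.* Multiplying the costs of arm 2 by $\kappa$ replaces each $g_m$ by $g_m/\kappa$ in (2) and leaves (6) unchanged. The proof of Theorem 3.1 therefore still applies. If (V) fails, choose $q$ and $p$ satisfying only the inequality in (4), and take $\kappa=d(q,z)/d(p,y)$. Steps 1–5 then apply to the rescaled curves. ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 3.4.* Theorems 3.1 and 3.3 show that the first two conditions are equivalent.

Assume (V) with $A$ finite, and fix $y\in\Theta$. For $A<z<y$,
$$\frac d{dz}\log\frac{v(z)}{z-A}=r(z)-\frac1{z-A}\le r(y)+\frac1{B-y}.$$
Integrating from $z$ to $y$ shows that $(z-A)/v(z)$ is bounded on $(A,y)$. Consequently
$$d(q,y)\le\int_A^y\frac{s-A}{v(s)}\,ds<\infty\qquad\text{for all }q\in(A,y),$$
so $A$ is an endpoint atom. The same reasoning applies at $B$. Without endpoint atoms, (V) thus forces $\Theta=\mathbb R$. On $\mathbb R$, (V) says exactly that $r$ is nondecreasing, that is, $\log v$ is convex.

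If $\log v$ is convex and nonconstant, then $v$ grows at least exponentially in one direction. The natural parameter, a primitive of $1/v$, is then bounded in that direction. This is impossible when the natural parameter space is $\mathbb R$. So $v$ is constant, which characterizes the Gaussian family. ∎

*Proof of Corollary 3.5.* For the Gaussian, Poisson and binomial families, $r(x)$ equals $0$, $1/x$ and $1/x-1/(s-x)$ respectively. In each case (V) follows by substitution.

The gamma and generalized hyperbolic secant families have no atoms. The first has $\Theta\ne\mathbb R$, and the second has nonconvex $\log v$. Corollary 3.4 excludes both.

For the negative binomial family, $r(z)=1/z+1/(s+z)$. Fix $z$, and take $q>0$ small enough that $r(z)>1/(z-q)$. For $y>z$, define $p>y$ by $d(p,y)=d(q,z)$. Since $v$ is increasing, $d(p,y)\le(p-y)^2/(2v(y))$. Hence $p-y\to\infty$ as $y\to\infty$, while $r(y)\to0$. So (4) holds for large $y$. ∎

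## C Number of fidelities: proofs

### C.1 Proof of Theorem 4.1

Let $n$ be optimal in (3). We have $H_n(\mu_{\star,M})=0$. For $a\ne\star$ we have $G_{a,n}(\mu_{a,M})=0$, so $H_n(\mu_{a,M})\ge1$. By continuity and monotonicity, there are $\eta_1<\dots<\eta_k$ with
$$H_n(\eta_j)=1-\frac j{k+1}.$$
Feasibility gives $G_{a,n}(\eta_j)\ge j/(k+1)$ for all $a\ne\star$.

For each arm separately, minimize the cost of its row while preserving the $k$ values of its function, $H_n$ or $G_{a,n}$, at these points. Basic optimal solutions form a matrix $\tilde n$ with at most $k$ nonzero entries per row and cost at most $C^*$.

Put $\eta_0=A$ and $\eta_{k+1}=B$. For $0\le j\le k$ and $\eta\in[\eta_j,\eta_{j+1}]\cap\Theta$, monotonicity and nonnegativity give
$$H_{\tilde n}(\eta)+G_{a,\tilde n}(\eta)\ge\Big(1-\frac{j+1}{k+1}\Big)+\frac j{k+1}=\frac k{k+1}.$$
Thus $(1+1/k)\tilde n$ is feasible in (3). ∎

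### C.2 Proof of Theorem 4.2

We first treat exponential rewards, for which $d(p,x)=p/x-1-\log(p/x)$. Put $J=M-1$, and define
$$\xi_j=\frac Jj,\qquad b_j=\frac{2j}{J+1}\quad(1\le j\le J),\qquad \xi_M=0,\qquad b_M=3.$$
For a large parameter $L$, set
$$\lambda_m=L+m,\qquad \mu_{1,m}=L,\qquad \mu_{2,m}=e^{-L/b_m}.$$
The bias constraints for $m<M$ hold strictly, since $\xi_m\ge1$. For every fixed $\eta>0$, as $L\to\infty$,
$$\frac{h_m(\eta)}{\lambda_m}\to\frac1{\eta+\xi_m},\qquad \frac{g_m(\eta)}{\lambda_m}\to\frac{\mathbf 1\{\eta>\xi_m\}}{b_m}. \tag{9}$$
In the limit, each inexact fidelity of arm 2 supplies one step of a staircase.

**Step 1: $\limsup_L C^*\le2$.** Spend cost $1$ on arm 1 at fidelity $M$, and cost $b_j/J$ on arm 2 at each fidelity $j\le J$. The total cost is $2$. Let $H$ and $G$ be the resulting functions. Fix $\zeta>0$ and put $\eta_j=(1+\zeta)\xi_j$, so that $\eta_J<\dots<\eta_1$. By (9),
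$$\lim_L H(\eta_j)=\frac j{(1+\zeta)J},\qquad \lim_L G(\eta_j)\ge\frac{J-j+1}J .$$
Monotonicity bounds $H+G$ from below by

- $H(\eta_J)$ on $(0,\eta_J]$;
- $H(\eta_j)+G(\eta_{j+1})$ on $[\eta_{j+1},\eta_j]$;
- $G(\eta_1)$ on $[\eta_1,\infty)$.

Each of these finitely many bounds has limit at least $1/(1+\zeta)$. Rescaling the allocation and letting $\zeta\to0$ proves the claim.

**Step 2: $\liminf_L C_k\ge2\gamma_k$, where $\gamma_k=\sqrt{(1+1/k)/(1+1/J)}$.** Take optimal cost matrices $(\lambda_mn_{a,m})$ for $C_k$ along a sequence attaining the liminf. They are bounded by Step 1 and Theorem 4.1. Let $x$ be a limit point. Its second row has at most $k$ nonzero entries. Put
$$\alpha=\sum_mx_{1,m},\qquad y_m=\frac{x_{2,m}}{b_m},\qquad S(t)=\sum_{j\le J}y_j\mathbf 1\{t<j/J\}.$$
Passing to the limit in the constraint of (3) at $\eta=1/t$, and using (9), gives
$$\alpha t+y_M+S(t)\ge1\qquad\text{for all }t>0. \tag{10}$$
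The total cost of $x$ is
$$\alpha+3y_M+\frac2{1+1/J}\int_0^\infty S(t)\,dt. \tag{11}$$
If $y_M\ge1$, this is at least $3$, which exceeds $2\gamma_k$ because $\gamma_k\le\sqrt2$.

Otherwise, put $u=1-y_M>0$. Since $S(1)=0$, (10) gives $\alpha>0$. It also gives $S(t)\ge u-\alpha t>0$ on $(0,u/\alpha)$.

The function $S$ has at most $k$ jumps, and its last jump takes it to zero. It is therefore constant on each of at most $k$ intervals that partition $(0,u/\alpha)$. On such an interval of length $l$, the area between $S$ and the line $u-\alpha t$ is at least $\alpha l^2/2$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty S(t)\,dt\ge\frac{u^2}{2\alpha}+\frac\alpha{2k}\Big(\frac u\alpha\Big)^2=\frac{u^2}{2\alpha}\Big(1+\frac1k\Big).$$
So (11) is at least
$$3(1-u)+\alpha+\frac{\gamma_k^2u^2}\alpha\ \ge\ 3(1-u)+2\gamma_ku\ \ge\ 2\gamma_k .$$

**Step 3: other families and openness.** By Steps 1 and 2, we can fix $L$ so that $C_k/C^*>\gamma_k-\varepsilon$ for all $k\le M-2$.

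Consider a family satisfying the hypothesis, and let $\kappa$ be the limit in that hypothesis. Map the means and thresholds by $x\mapsto x_0+\sigma x$, and multiply the bias bounds by $\sigma$. In the first case take $x_0=A$ and $\sigma\to0$. In the second take $x_0=0$ and $\sigma\to\infty$. In both cases,
$$d(x_0+\sigma p,\,x_0+\sigma x)=\int_p^x\frac{\sigma^2(s-p)}{v(x_0+\sigma s)}\,ds\ \longrightarrow\ \frac1\kappa\Big(\frac px-1-\log\frac px\Big),$$
uniformly for $p,x$ in compact subsets of $(0,\infty)$.

All curves in (2) therefore converge uniformly on $[\mu_{2,M},\mu_{1,M}]$ to $1/\kappa$ times their exponential counterparts. The ratios $C_k/C^*$ converge as well, so the strict inequalities hold for a suitable $\sigma$. The resulting instance is an interior point of the model. By continuity, the inequalities hold on a neighborhood of it. ∎
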